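\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\sP}{\mathsf{P}}

\title{Linear quadratic mean-field game-team analysis:\\ arbitrary coalition matrices and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

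\begin{document}
\maketitle

\begin{abstract}
For two homogeneous teams with $N$ agents in total, Huang, Qiu, Wang and Wu gave an asymptotic equilibrium of order $N^{-1/2}+\epsilon_N$, where $\epsilon_N$ is the error in the team proportions. They left general coalition matrices open. This paper treats any number of coalitions of any sizes with bounded real weights. The agents are heterogeneous, with bounded constant drift and cost coefficients and independent additive noises. In a bounded range of horizons, the consistency condition is uniquely solvable with at most $M$ exceptions, where $M$ depends neither on $N$ nor on the coalition matrix. At the remaining horizons below a convexity threshold, a distributed strategy leaves each coalition a gain of $O(d/N^2)$ per member, where $d$ is the average number of noises that its members observe when deviating. For centralized deviations this is $O(N^{-1})$, an order that no decentralized strategy can improve in general. The threshold is infinite for nonnegative weights, and above it no open-loop approximate equilibrium exists. An own-state feedback version is also given.
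\end{abstract}

\section{Introduction}

The setting of this paper is a large-scale (LS) system of $N$ agents, whose linear dynamics and quadratic costs are coupled through the state average. Selfish agents lead to a mean-field game (MG) \cite{HCM07,LL07}, and agents with one common cost lead to a mean-field team (MT) \cite{HCM12}. Huang, Qiu, Wang and Wu \cite{HQWW} placed both in one scheme, in which a \emph{coalition matrix} records the weight that each agent gives to each individual cost. They analyzed the form $\bC_4$: two homogeneous teams put weights $\alpha$ and $\beta$ on each other's cost, and their proportions converge to positive limits with error $\epsilon_N$. Their Theorem 5.1 states that a strategy built from two Riccati equations, assumed solvable, leaves each team a gain of $O(N^{-1/2}+\epsilon_N)$ per member. The general block form $\bC_5$ is proposed there for further study.

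Sharper linear-quadratic (LQ) results are known along the two ``pure'' lines. Huang and Yang \cite{HY21a,HY21b} obtained the order $1/N$ for MG and for MT; see also \cite{AM16}. Wang, Zhang, Fu and Liang \cite{WZFL} treated decentralized games and teams at finite $N$. Cohen \cite{Co26} studied joint deviations from the Nash equilibrium of identical selfish agents and identified $N^{-2}$ as a critical scale for the gain.

Along the ``mixed'' line, games among a fixed number of large teams appear in \cite{Fu19,SSY24}, games among many identical teams in \cite{ADFLL}, and games between graphon teams in \cite{XGH25}. The best rate known to us is due to Zaman, Koppel, Lauri\`ere and Ba\c{s}ar \cite{ZKLB}. For a fixed number of homogeneous teams of sizes $N_a$ in discrete time, they obtain $O(1/\min_aN_a)$ under an invertibility assumption. Such a bound does not vanish when one coalition stays small.

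A general coalition matrix raises two difficulties. First, there is no representative agent and there need be no limit model. The consistency condition (CC) grows in dimension with $N$, and is in general neither contractive nor monotone. Second, a negative weight can destroy the convexity of a coalition's cost. For bounded data as in (H1)--(H2) below and horizons $T\le T_0$, our contributions are the following.
\begin{enumerate}
\item The CC is uniquely solvable at all but $M$ horizons at most. Both $M$ and the accompanying stability estimate are uniform in $N$, in the number and sizes of the coalitions, and in the weights. This replaces the Riccati assumption.
\item If the CC is solvable and $T$ is below a threshold $T_c$, every coalition, from a single agent to the whole population, gains $O(d/N^2)$ per member. The constant is uniform when $T$ stays away from $T_c$. No decentralized strategy lowers the population average of this gain by more than $O(N^{-2})$. In a scalar model the order $d/N^2$ is attained for every nonnegative coalition matrix.
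\item For two teams, below the limiting threshold, the rate of \cite{HQWW} improves to $O(N^{-1}+\epsilon_N^2)$. For their auxiliary controls and decentralized deviations it is $O(N^{-2}+\epsilon_N^2)$. Above the threshold the gain is infinite, so their theorem needs an additional hypothesis when a weight is negative.
\item The bounds also hold, with a different CC and threshold, when the other agents keep an own-state feedback law during a deviation. With Gaussian initial states and nondegenerate noise, they extend to nonlinear deviations based on observed states.
\end{enumerate}

Several tools are borrowed. The splitting into means and fluctuations is standard in LQ mean-field theory. The operator approach to open-loop games goes back to \cite{LR71,Ei82}; see \cite{NT24} for network games under a coercivity condition. That an equilibrium can exist when the Riccati equations have no solution is shown in \cite{En98}. For one fixed game, analyticity makes the exceptional horizons discrete. The new point is a count that is uniform over all games in our class, and we obtain it from classical estimates for Carleman determinants.

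Section \ref{s2} formulates the problem and Section \ref{s3} decomposes the variations. Section \ref{s4} studies the CC and designs the strategy. The main theorem is proved in Section \ref{s5}, and Section \ref{s6} concludes. Examples and two longer proofs are in the appendices.

\section{Problem formulation}\label{s2}

\subsection{Preliminary}

Let $\I=\{1,\dots,N\}$, and write $f^{(N)}=\frac1N\sum_if_i$. We use $|\cdot|$ for the Euclidean norm of a vector or matrix and for the size of a set. Put $\mathsf X=L^2(0,T;\R^n)$ and $\mathsf U=L^2(0,T;\R^m)$. For random elements of these spaces or of their products,
\[
\langle f,g\rangle=\E\int_0^Tf^\top g\,dt,\qquad \|f\|^2=\langle f,f\rangle,\qquad f^\circ=f-\E f .
\]
Thus $\|(f_i)_i\|^2=\sum_i\|f_i\|^2$, without normalization. Deterministic operators act path by path. Their operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$.

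The initial states $\xi_1,\dots,\xi_N$ and the finite-dimensional standard Brownian motions $W_1,\dots,W_N$ are mutually independent. For $O\subset\I$, let $\bF_O$ be the augmented filtration of $(\xi_j,W_j)_{j\in O}$, and put $\bF=\bF_\I$. The space $L^2_{\bF_O}$ consists of the square integrable, $\bF_O$-progressive, $\R^m$-valued processes.

\subsection{Large-scale system with heterogeneous agents}

Agent $i$ has the state and the cost
\begin{gather}
dx_i=(A_ix_i+B_iu_i+F_ix^{(N)})dt+\sigma_i(t)dW_i,\qquad x_i(0)=\xi_i,\label{state}\\
\mathcal J_i=\tfrac12\|Q_i^{1/2}(x_i-\Gamma_ix^{(N)})\|^2+\tfrac12\|R_i^{1/2}u_i\|^2 .\notag
\end{gather}
Fix $\Lambda\ge1$ and $T_0>0$, and put $T_1=T_0+1$.
\begin{description}
\item[(H1)] The matrices $A_i,B_i,F_i,\Gamma_i$, $Q_i\ge0$ and $R_i>0$ are constant, and $\sigma_i$ is deterministic and measurable. Their norms, $|R_i^{-1}|$ and $\E|\xi_i|^2$ are at most $\Lambda$.
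\end{description}
\emph{Throughout, $K,M\ge1$ are constants that depend only on $(n,m,\Lambda,T_0)$.} The value of $K$ may change from line to line. Estimates in Sections \ref{s3} and \ref{s4} hold for $T\le T_1$ unless stated otherwise.

\subsection{A general coalition matrix}

Let $\I_1,\dots,\I_\ell$ be any partition of $\I$ into coalitions, with $N_a=|\I_a|\geq1$, and let $\bC=[c_{ij}]$ be a real $N\times N$ matrix.
\begin{description}
\item[(H2)] $|c_{ij}|\le\Lambda$. All rows with $i\in\I_a$ equal one vector $(c^a_j)_{j\in\I}$, and $c_j^a=1$ for $j\in\I_a$.
\end{description}
Coalition $a$ minimizes $\bJ^{(a)}=\sum_jc^a_j\mathcal J_j$. This is the $\bC_5$ problem. It contains MG, MT and $\bC_4$. With singleton coalitions it contains every bounded matrix with unit diagonal. Conditions (H1)--(H2) are assumed from now on.

\subsection{Mixed game-team and information}

Let $\Pi_i\ge0$ be the global solution of the standard single-agent Riccati equation, and $\Theta_i$ the associated gain:
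\begin{equation}\label{ric}
\Pi_i'=\Pi_iA_i+A_i^\top\Pi_i-\Pi_iB_iR_i^{-1}B_i^\top\Pi_i+Q_i,\quad\Pi_i(0)=0,\qquad
\Theta_i(t)=-R_i^{-1}B_i^\top\Pi_i(T-t).
\end{equation}
Comparison with the zero control gives $|\Pi_i|\le K$ on $[0,T_1]$. Fix $\chi\in\{0,1\}$ and write
\[
u_i=L_ix_i+v_i,\qquad L_i=\chi\Theta_i .
\]
A \emph{profile} is an element $v\in(L^2_\bF)^N$, and costs are regarded as functions of $v$. A profile is \emph{decentralized} if $v_i\in L^2_{\bF_{\{i\}}}$ for every $i$.

For $\chi=0$, agents outside a deviating coalition keep their control processes. This open-loop convention is the one in \cite[Appendix E]{HQWW}. For $\chi=1$ they keep their feedback laws, and so they react through their own states. In both cases a deviator with information $\bF$ can realize any $u_i\in L^2_\bF$. All objects below may depend on $\chi$.

An \emph{information pattern} is a family of sets with $i\in O_i\subset\I$. Let $\cV=\prod_iL^2_{\bF_{O_i}}$, and let $\cV_a$ consist of the elements of $\cV$ that vanish outside $\I_a$. Put
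\[
d_a=\frac1{N_a}\sum_{i\in\I_a}|O_i|,\qquad d=\frac1N\sum_{i\in\I}|O_i| .
\]
Deviations are decentralized when $d=1$ and centralized when $d=N$. The gain per member of coalition $a$ and its population average are
\[
\cE_a(v)=\frac1{N_a}\sup_{w\in\cV_a}\big[\bJ^{(a)}(v)-\bJ^{(a)}(v+w)\big],\qquad
\cE(v)=\sum_a\frac{N_a}N\cE_a(v).
\]

\begin{Problem}
Find a decentralized profile that makes every $\cE_a$ small, uniformly in the partition and in $\bC$, and determine how small $\cE$ can be.
\end{Problem}

\section{Variation synthesis analysis}\label{s3}

\subsection{Variation decomposition}

For $f\in\mathsf X$, let $V_if$ solve $\dot x=(A_i+B_iL_i)x+f$, $x(0)=0$. Define
\begin{equation}\label{ops}
\begin{aligned}
S_i&=V_iB_i,&\Phi&=\Big(I-\frac1N\sum_jV_jF_j\Big)^{-1},\\
D_i&=\binom{Q_i^{1/2}S_i}{R_i^{1/2}(I+L_iS_i)},\qquad&
Y_i&=\binom{Q_i^{1/2}(V_iF_i-\Gamma_i)}{R_i^{1/2}L_iV_iF_i}\Phi .
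\end{aligned}
\end{equation}
The operator $V_i$ has a Volterra kernel bounded by $K$, so $\|S_i\|_2\le K$. The Neumann series of a Volterra operator shows that $\Phi$ and $(I+L_iS_i)^{-1}$ exist and have norm at most $K$. Hence $\|D_i\|,\|Y_i\|\le K$ and $D_i^*D_i\ge K^{-1}I$.

Let $z_i$ be the state that agent $i$ would have without coupling:
\[
dz_i=\big((A_i+B_iL_i)z_i+B_iv_i\big)dt+\sigma_idW_i,\qquad z_i(0)=\xi_i .
\]
Then $x_i=z_i+V_iF_ix^{(N)}$ and $x^{(N)}=\Phi z^{(N)}$. Therefore
\begin{equation}\label{out}
\mathcal J_i=\tfrac12\|o_i\|^2,\qquad o_i=e_i+Y_iz^{(N)},\qquad
e_i=\binom{Q_i^{1/2}z_i}{R_i^{1/2}(L_iz_i+v_i)} .
\end{equation}
With $\Xi_i=\frac1N\sum_jc_{ij}Y_j^*Y_j$, define
\begin{align}
g_i(v)&=D_i^*o_i+\frac1NS_i^*\sum_jc_{ij}Y_j^*o_j=D_i^*e_i+\frac1N\sum_jk_{ij},\label{grad}\\
k_{ij}&=(D_i^*Y_i+S_i^*\Xi_i)z_j+c_{ij}S_i^*Y_j^*e_j .\notag
\end{align}
The map $g$ is affine. Indeed $g(v+w)=g(v)+\cG w$, where $\cG=\cD+\cK$ acts on $\mathsf U^N$ and
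\begin{equation}\label{K}
\cD=\operatorname{diag}(D_i^*D_i),\qquad
\cK_{ij}=\frac1N\big[(D_i^*Y_i+S_i^*\Xi_i)S_j+c_{ij}S_i^*Y_j^*D_j\big].
\end{equation}
Let $\cH$ be obtained from $\cG$ by deleting the entries that join different coalitions. By (H2), $\cH$ is self-adjoint.

\begin{Lemma}\label{var}
For profiles $v,w$ with $w$ vanishing outside $\I_a$,
\begin{equation}\label{exp}
\bJ^{(a)}(v+w)-\bJ^{(a)}(v)=\langle g(v),w\rangle+\tfrac12\langle\cH w,w\rangle .
\end{equation}
Moreover,
\begin{equation}\label{hs}
K^{-1}I\le\cD\le KI,\qquad\|\cK_{ij}\|_2\le K/N,\qquad\|\cH-\cD\|_2\le\|\cK\|_2\le K .
\end{equation}
\end{Lemma}

\begin{proof}
The increment of $o_j$ is $\Delta o_j=D_jw_j+\frac1NY_j\sum_iS_iw_i$. By \eqref{out}, the increment of the cost is
\[
\sum_jc_j^a\langle o_j,\Delta o_j\rangle+\tfrac12\sum_jc_j^a\|\Delta o_j\|^2 .
\]
Since $c_j^a=1$ on $\I_a$, these are the two terms of \eqref{exp}. Each product in $\cK_{ij}$ has a Hilbert--Schmidt factor $S_j$ or $S_i^*$, which gives $\|\cK_{ij}\|_2\le K/N$. Finally $\|\cK\|_2^2=\sum_{i,j}\|\cK_{ij}\|_2^2$.
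\end{proof}

\subsection{Multilateral duality}

The mean gradient can be computed from ordinary differential equations. Put $\bar x_j=\E x_j$, $\bar u_j=\E u_j$ and $\m=\bar x^{(N)}$, and consider
\begin{equation}\label{dual}
\left\{\begin{aligned}
\dot{\bar x}_j&=A_j\bar x_j+B_j\bar u_j+F_j\m,\qquad\bar x_j(0)=\E\xi_j,\\
-\dot p_j^a&=(A_j+B_jL_j)^\top p_j^a+c_j^a\big[Q_j(\bar x_j-\Gamma_j\m)+L_j^\top R_j\bar u_j\big]+\lambda^a,\qquad p_j^a(T)=0,\\
\lambda^a&=\frac1N\sum_j\big[F_j^\top p_j^a-c_j^a\Gamma_j^\top Q_j(\bar x_j-\Gamma_j\m)\big].
\end{aligned}\right.
\end{equation}

\begin{Lemma}\label{duality}
For $i\in\I_a$, we have $\E g_i(v)=R_i\bar u_i+B_i^\top p_i^a$.
\end{Lemma}

\begin{proof}
Let $w$ be deterministic and vanish outside $\I_a$. The state increments $\zeta_j$ solve $\dot\zeta_j=(A_j+B_jL_j)\zeta_j+B_jw_j+F_j\zeta^{(N)}$, $\zeta_j(0)=0$. The first variation of $\bJ^{(a)}$ is
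\[
\sum_jc_j^a\Big[\langle Q_j(\bar x_j-\Gamma_j\m),\zeta_j-\Gamma_j\zeta^{(N)}\rangle+\langle R_j\bar u_j,L_j\zeta_j+w_j\rangle\Big].
\]
Adding $0=\int_0^T\frac d{dt}\sum_j(p_j^a)^\top\zeta_j\,dt$ turns this into $\sum_{i\in\I_a}\langle R_i\bar u_i+B_i^\top p_i^a,w_i\rangle$.
\end{proof}

\section{Distributed design}\label{s4}

\subsection{Auxiliary control}

Introduce the independent centered processes
\begin{equation}\label{y}
dy_i=(A_i+B_i\Theta_i)y_i\,dt+\sigma_idW_i,\qquad y_i(0)=\xi_i^\circ .
\end{equation}
They satisfy $\|y_i\|\le K$. For a deterministic $\bar v\in\mathsf U^N$, define the decentralized profile
\begin{equation}\label{strat}
\tilde v_i=\bar v_i+(1-\chi)\Theta_iy_i .
\end{equation}
Its mean gradient is $r=\cG\bar v+b$, where $b=\E g(0)$ and $\|b\|^2\le KN$.

\begin{Lemma}\label{aux}
Under $\tilde v$ we have $z_j^\circ=y_j$, and $\kappa_{ij}:=k_{ij}^\circ$ is the image of $y_j$ under a deterministic operator of norm at most $K$. For every $w_i\in L^2_\bF$,
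\begin{equation}\label{resid}
\langle g_i(\tilde v),w_i\rangle=\Big\langle r_i+\frac1N\sum_j\kappa_{ij},\,w_i\Big\rangle .
\end{equation}
\end{Lemma}

\begin{proof}
The process $y_j$ solves the equation of $z_j^\circ$. Hence $z_j^\circ=y_j$ and $e_j^\circ=(Q_j^{1/2}y_j,R_j^{1/2}\Theta_jy_j)$, which gives the claim on $\kappa_{ij}$.

By \eqref{grad}, it remains to show that $\langle e_i^\circ,D_iw_i\rangle=0$. Put $\zeta=S_iw_i$ and $\eta=L_i\zeta+w_i$. These processes are adapted, with $\dot\zeta=A_i\zeta+B_i\eta$ and $\zeta(0)=0$. By \eqref{ric}, $q(t)=\Pi_i(T-t)y_i(t)$ satisfies
\[
dq=-(A_i^\top q+Q_iy_i)dt+\Pi_i(T-t)\sigma_idW_i,\qquad q(T)=0,\qquad B_i^\top q=-R_i\Theta_iy_i .
\]
It\^o's formula for $q^\top\zeta$ gives $\langle Q_iy_i,\zeta\rangle+\langle R_i\Theta_iy_i,\eta\rangle=0$, as required.
\end{proof}

\subsection{Consistency condition}

We choose $\bar v$ so that the mean gradient vanishes:
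\begin{equation}\tag{CC}
\cG\bar v+b=0 .
\end{equation}
By Lemma \ref{duality}, this is the boundary value problem \eqref{dual} closed by $R_i\bar u_i+B_i^\top p_i^a=0$ for $i\in\I_a$, with $\bar v_i=\bar u_i-L_i\bar x_i$.

We now fix the coefficients and the coalition structure and let $T$ vary. The operators $\cG$ and $\cH$ do not involve $\xi_i$ or $\sigma_i$. The following key estimate is proved in Appendix \ref{appB}.

\begin{Proposition}\label{fred}
There is a set $Z\subset\R$ with at most $M$ points such that, for $T\in(0,T_1]\setminus Z$, the operators $\cG$ and $\cH$ are invertible and
\[
\|\cG^{-1}\|+\|\cH^{-1}\|\le K\rho^{-M},\qquad\rho=\min\{1,\operatorname{dist}(T,Z)\}.
\]
\end{Proposition}

The set $Z$ depends on the game, whereas $K$ and $M$ do not. The same estimate makes convexity quantitative. Let $\gamma=\gamma(T)$ be the bottom of the spectrum of $\cH$, and put
\[
T_c=\sup\{T>0:\gamma(T)\ge0\},\qquad\delta=\min\{1,|T-T_c|\}.
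\]

\begin{Proposition}\label{conv}
The function $\gamma$ is continuous and nonincreasing, and $T_c\ge K^{-1}$. For $T\le T_0$,
\[
\gamma\ge K^{-1}\delta^M\ \text{ if }T<T_c,\qquad\gamma\le-K^{-1}\delta^M\ \text{ if }T>T_c .
\]
If all $c_{ij}\ge0$, then $T_c=\infty$. If $\max_aN_a\le N/K$, then $T_c\ge T_1$ whatever the signs of the weights. In both cases $\delta=1$.
\end{Proposition}

\begin{proof}
Continuity follows from the holomorphic extension in Appendix \ref{appB}. Let $T'>T$. Shift a deterministic $w$ to $[T'-T,T']$ and extend it by zero. The variational equations start from zero, and their coefficients depend only on the remaining time. Hence $\langle\cH w,w\rangle$ is unchanged, and $\gamma(T')\le\gamma(T)$. Also $\|S_i\|_2\le KT$, so $\|\cH-\cD\|\le KT$ and $T_c\ge K^{-1}$.

Let $T\ne T_c$. Consider the open interval of length $\delta$ that starts at $T$ and points towards $T_c$. It lies in $(0,T_1)$. The points within $\delta/(4M)$ of $Z$ cover at most half of it, so it contains a point $T'$ with $\operatorname{dist}(T',Z)\ge\delta/(4M)$. Since $\gamma(T')$ belongs to the spectrum, Proposition \ref{fred} gives $|\gamma(T')|\ge K^{-1}\delta^M$. By monotonicity, $\gamma(T)\ge\gamma(T')\ge0$ if $T<T_c$, and $\gamma(T)\le\gamma(T')<0$ if $T>T_c$.

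For nonnegative weights, the quadratic form $\sum_jc_j^a\|\Delta o_j\|^2$ of Lemma \ref{var} is nonnegative. For small coalitions, use $\|\cH-\cD\|\le K\max_aN_a/N$, which follows from \eqref{hs} block by block.
\end{proof}

\subsection{The distributed strategy}

\begin{description}
\item[Step 1] Each agent solves its own equation \eqref{ric}.
\item[Step 2] The deterministic system (CC) is solved off-line from the coefficients, $\bC$ and the initial means. This gives $(\bar x_i,\bar u_i)$.
\item[Step 3] Agent $i$ applies $u_i=\bar u_i+\Theta_iy_i$ if $\chi=0$, and $u_i=\bar u_i+\Theta_i(x_i-\bar x_i)$ if $\chi=1$.
\end{description}
This is the profile \eqref{strat}. It does not depend on the information pattern of the deviators.

\begin{Remark}
If each coalition is homogeneous and $\bC$ is constant on blocks, the unique solution of (CC) is symmetric within coalitions. Step 2 then has dimension $n\ell(\ell+1)$, whatever $N$ is. Corollary \ref{rank} gives an approximate reduction in the general case.
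\end{Remark}

\section{Performance analysis}\label{s5}

\subsection{Main result}

\begin{Theorem}\label{main}
Assume (H1)--(H2). Let $\chi\in\{0,1\}$ and $T\le T_0$, and fix any information pattern. The constants $K,M$ below depend only on $(n,m,\Lambda,T_0)$.
\begin{enumerate}
\item[(i)] With at most $M$ exceptional values of $T$, (CC) has a unique solution.
\item[(ii)] If $T<T_c$ and $\bar v$ solves (CC), then the profile \eqref{strat} satisfies
\[
\cE_a(\tilde v)\le K\delta^{-M}\,\frac{d_a}{N^2}\qquad\text{for every coalition }a .
\]
\item[(iii)] Under the assumptions of (ii), every decentralized profile $v$ satisfies
\[
\cE(v)\ge\cE(\tilde v)-K\delta^{-4M}N^{-2}.
\]
\item[(iv)] If $T>T_c$, then $\cE(v)=\infty$ for every profile $v$. For any $T\le T_0$ and any profile,
\[
\cE(v)\ge\frac{\|\E g(v)\|^2}{KN}\ge\frac{\operatorname{dist}(b,\operatorname{Ran}\cG)^2}{KN},
\]
and the last quantity is positive exactly when (CC) has no solution.
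\end{enumerate}
\end{Theorem}

For $\chi=0$, parts (iii) and (iv) concern all decentralized controls and all controls, respectively. For $\chi=1$ they concern laws of the form $u_i=\Theta_ix_i+v_i$. In Appendix \ref{appA}(ii), the gain at an exceptional horizon stays bounded away from zero as $N\to\infty$.

\begin{proof}
Part (i) follows from Proposition \ref{fred}. Let $\sP$ be the orthogonal projection of $L^2(\Omega;\mathsf U^N)$ onto $\cV$. It acts componentwise. It also preserves expectations, because $\cV$ contains the deterministic profiles. From \eqref{exp} and $\gamma I\le\cH\le KI$,
\begin{equation}\label{two}
\frac1{KN_a}\sum_{i\in\I_a}\|(\sP g(v))_i\|^2\le\cE_a(v)\le\frac1{2\gamma N_a}\sum_{i\in\I_a}\|(\sP g(v))_i\|^2 .
\end{equation}
The lower bound always holds, and the upper bound holds when $\gamma>0$.

\emph{(ii).} If $w_i\in L^2_{\bF_{O_i}}$, the terms with $j\notin O_i$ in \eqref{resid} vanish by independence. The remaining $\kappa_{ij}$ are centered and independent, with $\|\kappa_{ij}\|\le K$. Thus, for any deterministic $\bar v$,
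\begin{equation}\label{pg}
\|(\sP g(\tilde v))_i\|^2\le\|r_i\|^2+K|O_i|/N^2 .
\end{equation}
For $T<T_c$, \eqref{two} and Proposition \ref{conv} give
\begin{equation}\label{robust}
\cE_a(\tilde v)\le K\delta^{-M}\Big(\frac{d_a}{N^2}+\frac1{N_a}\sum_{i\in\I_a}\|r_i\|^2\Big).
\end{equation}
Under (CC) we have $r=0$.

\emph{(iii).} The operator $\mathbb H=\sP\cH|_\cV$ preserves each $\cV_a$ and satisfies $\gamma I\le\mathbb H\le KI$. Minimizing \eqref{exp} for each coalition and summing gives
\[
2N\cE(v)=\langle\mathbb H^{-1}\sP g(v),\sP g(v)\rangle .
\]
Write $v=\tilde v+w$ and $h=\mathbb H^{-1}\sP g(\tilde v)$. Then
\begin{equation}\label{diff}
2N\big[\cE(v)-\cE(\tilde v)\big]\ge2\langle h,\cG w\rangle+K^{-1}\|\sP\cG w\|^2 .
\end{equation}
By \eqref{pg}, $\|h\|\le K/\gamma$. Also $\cH\,\E h=\E g(\tilde v)=0$, so $\E h=0$. Since $w^\circ\in\cV$, it follows that
\[
\langle h,\cG w\rangle=\langle h,\cG w^\circ\rangle=\langle g(\tilde v),w^\circ\rangle+\langle h,(\cG-\cH)w^\circ\rangle .
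\]
The profile $w$ is decentralized, so the $w_j^\circ$ are independent. By \eqref{resid}, the first term on the right equals $\frac1N\sum_i\langle\kappa_{ii},w_i^\circ\rangle$. For the second term, independence and \eqref{hs} give
\[
\|(\cG-\cH)w^\circ\|^2\le\sum_{i,j}\|\cK_{ij}w_j^\circ\|^2\le\frac KN\|w^\circ\|^2 .
\]
Hence $|\langle h,\cG w\rangle|\le K\gamma^{-1}N^{-1/2}\|w^\circ\|$. Independence and $\cG_{ii}=\cH_{ii}$ also give
\[
\langle\sP\cG w,w^\circ\rangle=\sum_i\langle\cG_{ii}w_i^\circ,w_i^\circ\rangle\ge\gamma\|w^\circ\|^2,
\]
so $\|\sP\cG w\|\ge\gamma\|w^\circ\|$. The right side of \eqref{diff} is therefore at least
\[
\inf_{s\ge0}\big(K^{-1}\gamma^2s^2-K\gamma^{-1}N^{-1/2}s\big)\ge-K\gamma^{-4}N^{-1}.
\]
Divide by $2N$ and use Proposition \ref{conv}.

\emph{(iv).} If $T>T_c$, some block of $\cH$ has a deterministic direction $w$ with $\langle\cH w,w\rangle<0$. Insert $sw$ in \eqref{exp} and let $s\to\infty$. The inequalities follow from \eqref{two}, from $\|\sP g\|\ge\|\E g\|$ and from $\E g(v)=\cG\,\E v+b$. The range of $\cG$ is closed, because $\cD$ is invertible and $\cK$ is compact.
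\end{proof}

\begin{Remark}\label{edge}
For decentralized deviations and $N\ge K$, part (ii) holds without the factor $\delta^{-M}$, and also at $T=T_c$. Indeed, $\cH\ge0$ for $T\le T_c$. For $w\in\cV_a$, independence then gives $\langle\cH w,w\rangle\ge\sum_i\langle\cG_{ii}w_i^\circ,w_i^\circ\rangle\ge K^{-1}\|w^\circ\|^2$, while \eqref{resid} gives $|\langle g(\tilde v),w\rangle|\le K\sqrt{N_a}\,\|w^\circ\|/N$.
\end{Remark}

\begin{Proposition}[Sharpness]\label{sharp}
Take $\chi=0$ and the scalar model $A_i=F_i=0$, $B_i=Q_i=R_i=\sigma_i=1$, $\Gamma_i=-1$, $\xi_i=0$. There is $c_0=c_0(\Lambda,T)>0$ such that, for every nonnegative $\bC$ satisfying (H2) and every information pattern, the profile \eqref{strat} with $\bar v=0$ satisfies $\cE_a(\tilde v)\ge c_0d_a/N^2$ for all $a$. Every decentralized profile satisfies $\max_a\cE_a(v)\ge(c_0d-K)/N^2$.
\end{Proposition}

\begin{proof}
Here $T_c=\infty$ and $b=0$, so $\bar v=0$ solves (CC). Formula \eqref{grad} gives
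\[
\kappa_{ij}(t)=\theta_{ij}\int_t^Ty_j(s)ds,\qquad\theta_{ij}=1+c_{ij}+\frac1N\sum_lc_{il}\ge1 .
\]
By \eqref{resid} and \eqref{y}, $(\sP g(\tilde v))_i=\frac1N\sum_{j\in O_i}\theta_{ij}\phi y_j$, where $\phi(t)=\int_t^T\exp(\int_t^s\Theta_1)ds$. Its squared norm is at least $|O_i|\,\|\phi y_1\|^2/N^2$. Now apply \eqref{two} and Theorem \ref{main}(iii).
\end{proof}

\subsection{Two teams, and reduction of the coalition matrix}

Consider the model of \cite{HQWW}. There are two homogeneous teams with weights $\alpha,\beta$. The proportions $\pi_a^{(N)}=N_a/N$ converge to $\pi_a>0$, and $\epsilon_N=\max_a|\pi_a^{(N)}-\pi_a|$. By the \emph{limit CC} we mean (CC) for $\chi=0$, with the agent index in \eqref{dual} replaced by a team index and with averages taken with the weights $\pi_a$.

This is the condition produced by their Problems 4.1--4.2, after reading $\beta$ for the misprinted $\alpha$ in their $S_2$. Their sums $\E p_k^{(1)*}+p^{(1)*}$ and $\E p_k^{(2)*}+p^{(2)*}$ are our $p_1^1$ and $p_2^1$. Their auxiliary controls are $\check u_i=\bar u_a+\Theta_iy_i$ for $i\in\I_a$. When Riccati decoupling is possible, $\bar u_a$ is a bounded linear function of the two team means. Their realized controls $\hat u_i$ then result from using the actual team means in this function and $x_i^\circ$ in place of $y_i$.

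\begin{Corollary}\label{twoteam}
In this model with $\chi=0$, $T_c$ converges as $N\to\infty$ to some $T_c^\infty\in(0,\infty]$, and $T_c^\infty=\infty$ if $\alpha,\beta\ge0$. The limit CC is uniquely solvable outside a discrete set of horizons. If it is solvable and $T<T_c^\infty$, then
\[
\cE_a(\check u)=O(d_aN^{-2}+\epsilon_N^2),\qquad\cE_a(\hat u)=O(N^{-1}+\epsilon_N^2),
\]
the latter whenever $\hat u$ is defined. If $T>T_c^\infty$, then $\cE\equiv\infty$ for all large $N$.
\end{Corollary}

\begin{proof}
For $i,j\in\I_a$, \eqref{K} reads $\cK_{ij}=N^{-1}\cK^a(\pi^{(N)})$, where $\cK^a$ is norm continuous. The block of $\cH$ acts as $D_i^*D_i$ on vectors with zero sum, and as $D_i^*D_i+\pi_a^{(N)}\cK^a(\pi^{(N)})$ on vectors with equal components. So $\gamma(T)$ converges for every $T$. If $\liminf T_c<T<\limsup T_c$, Proposition \ref{conv} would give $\gamma(T)$ both a positive and a negative limit point. Hence $T_c$ converges. The other claims about $T_c^\infty$ follow from Proposition \ref{conv} and Theorem \ref{main}(iv).

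The limit CC is a boundary value problem with constant coefficients. The determinant of its shooting map $p(0)\mapsto p(T)$ is entire in $T$ and equals $1$ at $T=0$. Its zeros are therefore discrete.

The profile $\check u$ has the form \eqref{strat}. Its residual is computed from the linear equations \eqref{dual} with $\pi^{(N)}$ in place of $\pi$. Gr\"onwall's inequality gives $\|r_i\|=O(\epsilon_N)$, and \eqref{robust} gives the first bound.

Under $\hat u$, the team means solve their limit equation with $\pi^{(N)}$ in place of $\pi$. The differences $x_i^\circ-y_i$ start from zero and solve linear equations forced by $F_iy^{(N)}$, where $\|y^{(N)}\|^2\le K/N$. Thus $\|\hat u_i-\check u_i\|^2=O(N^{-1}+\epsilon_N^2)$. The second bound follows from \eqref{two}, \eqref{pg}, $\|\cG\|\le K$ and $N/N_a=O(1)$.
\end{proof}

For a general matrix, a number of mean fields that does not grow with $N$ is enough for a prescribed accuracy, provided $T$ stays away from $Z$ and $T_c$.

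\begin{Corollary}\label{rank}
Let $T\le T_0$, $T<T_c$, $T\notin Z$ and $k\ge K\rho^{-2M}$. In \eqref{grad}, replace $\bC$ by its singular value truncation $\widehat\bC$ of rank at most $k$. The resulting CC is uniquely solvable and couples the agents through only $k+1$ paths in $\mathsf X$. In the original game, its profile \eqref{strat} satisfies
\[
\cE(\tilde v)\le K\delta^{-M}\big(dN^{-2}+\rho^{-2M}k^{-1}\big).
\]
\end{Corollary}

\begin{proof}
The squared singular values of $\bC$ sum to at most $\Lambda^2N^2$. So $\bC-\widehat\bC$ has operator norm at most $\Lambda Nk^{-1/2}$. By the first expression in \eqref{grad}, $\|\cG-\widehat\cG\|\le Kk^{-1/2}$ and $\|b-\hat b\|^2\le KN/k$. Proposition \ref{fred} and a Neumann series give $\|\widehat\cG^{-1}\|\le K\rho^{-M}$. Hence $\bar v=-\widehat\cG^{-1}\hat b$ has $\|r\|^2\le KN\rho^{-2M}/k$. Now average \eqref{robust} over the coalitions with the weights $N_a/N$.

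Write $\hat c_{ij}=\sum_{l\le k}\phi_i^l\psi_j^l$. Since $D_i^*D_i$ is invertible, the $i$th equation determines $\bar v_i$ from $\E z^{(N)}$ and the $k$ paths $\frac1N\sum_j\psi_j^lY_j^*\E o_j$.
\end{proof}

\subsection{Deviations based on observed states}

When $\chi=1$, it is natural to let deviators observe states instead of noises. Their information then depends on the deviation, and they can signal to each other through $x^{(N)}$. The order of the gain is nevertheless preserved. The proof is in Appendix \ref{appC}.

\begin{Theorem}\label{signal}
Let $\chi=1$, and assume the hypotheses of Theorem \ref{main}(ii). Suppose that the $\xi_i$ are Gaussian, possibly degenerate, and that $\sigma_i\sigma_i^\top\ge\Lambda^{-1}I$. Suppose that $|O_i|\le\hat d$ for all $i$ and that each $j$ belongs to at most $\hat d$ of the sets $O_i$. Let $w$ be a profile vanishing outside $\I_a$ such that each $w_i$ is adapted to the states $(x_j)_{j\in O_i}$ generated by $\tilde v+w$. Then
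\[
\frac1{N_a}\big[\bJ^{(a)}(\tilde v)-\bJ^{(a)}(\tilde v+w)\big]\le K\delta^{-3M}\frac{\hat d}{N^2}.
\]
\end{Theorem}

\section{Conclusion}\label{s6}

Under (H1)--(H2), the $\bC_5$ game-team problem has a distributed approximate equilibrium at every horizon below $\min\{T_c,T_0\}$, apart from a uniformly bounded number of exceptions. The order of its accuracy is set by the information of the deviators and does not depend on the sizes of the coalitions. The powers of $\delta$ and the dependence on $T_0$ have not been optimized, and the horizon $T=T_c$ is treated only for decentralized deviations. Common noise and time-varying drift or cost coefficients are not covered.

\appendix

\section{Some cases with two equal teams}\label{appA}

Take $n=m=1$, $N_1=N_2$ and identical agents with $A=0$, $B=R=\sigma=1$ and $\xi_i=1$. The hypotheses (H1)--(H4) of \cite{HQWW} hold in each case, with $\epsilon_N=0$.

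\medskip\noindent
(i) \emph{Riccati solvability does not imply convexity.} Let $\chi=0$, $F=0$, $Q=4$, $\Gamma=1$, $\alpha=-2$ and $\beta=0$. For the vector $\bar x$ of team means, (CC) reads
\[
\ddot{\bar x}=G\bar x,\qquad\dot{\bar x}(T)=0,\qquad G=\begin{pmatrix}-1&1\\-1&1\end{pmatrix},\qquad G^2=0 .
\]
In the first Riccati equation of \cite{HQWW}, the two rows of $\mathbf P$ that enter the control satisfy $\dot P=P^2-G$, $P(T)=0$. The solution $P=(T-t)G$ exists for every $T$, and the other rows then solve linear equations. Their second equation, written for $\mathbf P-\mathbf K$, reduces in the same way to \eqref{ric}. So their strategy is defined for every $T$.

Let each member of team 1 add $\dot\phi$ to its control, where $\phi(0)=0$. Then
\[
\langle\cH w,w\rangle=N_1\int_0^T\big[\dot\phi^2+4(\phi/2)^2-8(\phi/2)^2\big]dt=N_1\int_0^T(\dot\phi^2-\phi^2)dt .
\]
For $T>\pi/2$ and $\phi=\sin(\pi t/(2T))$, this is negative. The infimum for team 1 in \cite[Theorem 5.1]{HQWW} is then $-\infty$.

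\medskip\noindent
(ii) \emph{Exceptional horizons occur.} Let $\chi=0$, $F=0$, $Q=8$, $\Gamma=3/2$ and $\alpha=\beta=0$, so that $T_c=\infty$. For any profile, Lemma \ref{duality} gives
\[
\E g^{(N)}(t)=\dot\m(t)+Q(1-\Gamma)\Big(1-\frac\Gamma2\Big)\int_t^T\m\,ds=\dot\m(t)-\int_t^T\m\,ds .
\]
Integration by parts gives $\int_0^T\E g^{(N)}(t)\cos t\,dt=\m(T)\cos T-1$. If $\cos T=0$, then $\|\E g\|^2\ge N/T$. By Theorem \ref{main}(iv), $\cE(v)\ge1/(KT)$ for every profile and every $N$. In particular, $M$ must grow with $T_0$.

If $\cos T\ne0$, then $\bar x_i(t)=\cos(T-t)/\cos T$ solves (CC), and Theorem \ref{main}(ii) applies. In contrast, Riccati decoupling fails for all $T\ge\pi/2$. The Riccati equation is autonomous, so a solution on such an interval would solve (CC) at the horizon $\pi/2$.

\medskip\noindent
(iii) \emph{Feedback needs its own CC.} Let $F=Q=1$, $\Gamma=0$ and $\alpha=\beta=0$. For small $T$, (CC) with $\chi=0$ has a unique solution $(\bar x,\bar u)$, common to all agents and independent of $N$. Suppose that the agents use it in the feedback law $u_i=\bar u+\Theta(x_i-\bar x)$, where $\Theta=-\tanh(T-t)$. Denote the adjoint variables of team 1 by $(q_1,q_2)$ for $\chi=0$ and by $(p_1,p_2)$ for $\chi=1$. Then $\bar u=-q_1$ and
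\[
\begin{aligned}
-\dot q_1&=\bar x+\tfrac12(q_1+q_2),&-\dot q_2&=\tfrac12(q_1+q_2),\\
-\dot p_1&=\Theta(p_1+\bar u)+\bar x+\tfrac12(p_1+p_2),\qquad&-\dot p_2&=\Theta p_2+\tfrac12(p_1+p_2).
\end{aligned}
\]
Suppose that the mean gradient $\bar u+p_1$ vanishes. Then $p_1=q_1$, the left equations give $p_2=q_2$, and the right equations give $\Theta p_2=0$. Hence $q_2=q_1=\bar x=0$, which contradicts $\bar x(0)=1$. By \eqref{two}, against this feedback law team 1 gains at least a positive constant per member, independent of $N$.

\section{Uniform estimate in the horizon}\label{appB}

We use the following facts on the Carleman determinant of a Hilbert--Schmidt operator $X$; see \cite[Section XI.6]{DS63} and \cite[Chapter 9]{Si05}. The function $\det_2(I+X)$ is holomorphic along holomorphic Hilbert--Schmidt families and equals $1$ at $X=0$. It is nonzero exactly when $I+X$ is invertible, and
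\begin{equation}\label{carl}
|{\det}_2(I+X)|\le e^{\|X\|_2^2/2},\qquad|{\det}_2(I+X)|\,\|(I+X)^{-1}\|\le e^{(1+\|X\|_2^2)/2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{fred}]
\emph{Step 1: a common complex domain.} Equation \eqref{ric} has a quadratic vector field with coefficients bounded by $K$, and $|\Pi_i|\le K$ on $[0,T_1]$. Apply the local existence theorem for holomorphic differential equations at each point of $[0,T_1]$. It gives $\eta\geq K^{-1}$ such that every $\Pi_i$ extends holomorphically, with bound $K$, to
\[
\Sigma=\{\tau\in\mathbb C:\operatorname{dist}(\tau,[0,T_1])<\eta\}.
\]
The local extensions agree on overlaps because they agree on real intervals. We choose $\eta$ to depend only on $(n,m,\Lambda,T_0)$. The set $\Sigma$ is convex, contains $0$ and is invariant under conjugation.

\emph{Step 2: holomorphic operators.} Identify $L^2(0,T)$ with $L^2(0,1)$ by the unitary map $f\mapsto\sqrt Tf(T\,\cdot)$, and complexify. At $\tau=T$, the operator $L_i$ becomes multiplication by $-\chi R_i^{-1}B_i^\top\Pi_i(\tau(1-s))$, and $V_if$ becomes the solution of
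\[
x'(s)=\tau\big[(A_i+B_iL_i)x(s)+f(s)\big],\qquad x(0)=0 .
\]
These definitions make sense for all $\tau\in\Sigma$. The Volterra kernel of $V_i$ is holomorphic in $\tau$, bounded by $K$, and zero at $\tau=0$. The Neumann series for $\Phi$ converges uniformly on $\Sigma$.

Extend the adjoint of a family $X(T)$ by $X(\bar\tau)^*$. Then \eqref{ops} and \eqref{K} define holomorphic families with
\[
\|\cD(\tau)\|\le K,\qquad\|\cK_{ij}(\tau)\|_2\le K/N,\qquad\cK(0)=0 .
\]
On $[0,T_1]$ we have $\cD\ge K^{-1}I$. By Cauchy's estimate for $\cD'$, we may decrease $\eta$, still depending only on $(n,m,\Lambda,T_0)$, so that $\|\cD(\tau)^{-1}\|\le K$ on $\Sigma$. Consequently
\[
X=\cD^{-1}\cK\ \oplus\ \cD^{-1}(\cH-\cD)
\]
is a holomorphic Hilbert--Schmidt family with $X(0)=0$ and $\frac12\|X\|_2^2\le\mu$, where $\mu$ depends only on $(n,m,\Lambda,T_0)$. Since $\cG\oplus\cH=(\cD\oplus\cD)(I+X)$, it suffices to bound $(I+X)^{-1}$.

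\emph{Step 3: counting zeros.} Let $\psi$ map the unit disc conformally onto $\Sigma$, with $\psi(0)=0$. Choose $s_0<s_1<1$ such that $\psi^{-1}([0,T_1])\subset\{|\omega|\le s_0\}$. These choices depend only on $\eta$ and $T_1$. The function $f=\det_2(I+X\circ\psi)$ satisfies $f(0)=1$ and $|f|\le e^\mu$. List its zeros in $|\omega|\le s_1$, with multiplicity, as $\omega_1,\dots,\omega_p$, and write
\[
f(\omega)=f_1(\omega)\prod_{k=1}^p\frac{\omega-\omega_k}{1-\bar\omega_k\omega}.
\]
The modulus of the product tends to $1$ uniformly as $|\omega|\to1$. The maximum principle therefore gives $|f_1|\le e^\mu$. Since $|f_1(0)|\ge s_1^{-p}$, we obtain
\[
p\le M:=\max\big\{1,\lceil\mu/\log(1/s_1)\rceil\big\}.
\]

\emph{Step 4: a lower bound.} The function $\mu-\log|f_1|$ is nonnegative and harmonic in $|\omega|<s_1$, and is at most $\mu$ at $0$. Harnack's inequality gives $|f_1|\ge K^{-1}$ on $|\omega|\le s_0$. Put $Z=\{\operatorname{Re}\psi(\omega_k):k\le p\}$. The map $\psi$ is $K$-Lipschitz on $|\omega|\le s_1$. So for $T\in[0,T_1]$ and $\omega=\psi^{-1}(T)$,
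\[
\Big|\frac{\omega-\omega_k}{1-\bar\omega_k\omega}\Big|\ge\frac{|\omega-\omega_k|}2\ge\frac{|T-\psi(\omega_k)|}{2K}\ge\frac\rho{2K}.
\]
Thus $|f(\omega)|\ge K^{-1}\rho^M$, and \eqref{carl} gives $\|(I+X(T))^{-1}\|\le K\rho^{-M}$ for $T\notin Z$.
\end{proof}

\section{Estimation of signalling}\label{appC}

The argument combines F\"ollmer's bound of entropy by the energy of a drift (see \cite{Le13}) with the bound of a correlation by information used in \cite{RZ16}. We use three standard properties of the relative entropy $H$ \cite{DE97}. It is lower semicontinuous under weak convergence, it does not increase under measurable maps, and $\int f\,d\mu\le H(\mu|\nu)+\log\int e^fd\nu$ for every $\mu$-integrable $f$.

\begin{proof}[Proof of Theorem \ref{signal}]
Let $\bar x_j$ and $\m$ be the means under $\tilde v$, and let $x_j$ be the states under $\tilde v+w$. Then $x_j-\bar x_j$ solves \eqref{y} with $dW_j$ replaced by $dW_j+h_jdt$, where
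\[
h_j=\sigma_j^\top(\sigma_j\sigma_j^\top)^{-1}\big[B_jw_j+F_j(x^{(N)}-\m)\big].
\]
Since $x^{(N)}-\m=\Phi\big(y^{(N)}+\frac1N\sum_lS_lw_l\big)$, we have $\|x^{(N)}-\m\|^2\le K(1+\|w\|^2)/N$. Put $\eta_i^2=\sum_{j\in O_i}\|h_j\|^2$. The two bounds by $\hat d$ give
\begin{equation}\label{energy}
\sum_{i\in\I_a}\eta_i^2\le K\hat d\,\big(\|w\|^2+N_a/N\big).
\end{equation}

Fix $i\in\I_a$ and let $G_i=\frac1N\sum_{j\notin O_i}\kappa_{ij}$. By Lemma \ref{aux}, this is a centered Gaussian element of $\mathsf U$ with $\|G_i\|^2\le s^2:=K/N$. Let $\mu$ be the law of $(G_i,(x_j)_{j\in O_i})$, and let $\nu$ be the law of $(G_i,(\bar x_j+y_j)_{j\in O_i})$. Under $\nu$ the two components are independent. We claim that
\[
H(\mu|\nu)\le\eta_i^2/2 .
\]
Enlarge the filtration at time zero by all $(\xi_l,W_l)$ with $l\notin O_i$. Then $G_i$ is known at time zero, and $(W_j)_{j\in O_i}$ is still a Brownian motion. If the $h_j$ are bounded, Girsanov's theorem gives a measure $\mathbb Q$, equal to $\mathbb P$ at time zero, under which $(W_j+\int h_j\,dt)_{j\in O_i}$ is a Brownian motion. Under $\mathbb Q$ our pair has law $\nu$, and $H(\mathbb P|\mathbb Q)=\eta_i^2/2$. This proves the claim for bounded drifts. In general, truncate the given processes $h_j$. The solutions of the corresponding linear equations converge to $x_j-\bar x_j$, and lower semicontinuity gives the claim.

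By assumption, $w_i$ is almost surely a measurable function of $(x_j)_{j\in O_i}$. For $\theta\in\R$, consider
\[
f=\theta\int_0^TG_i^\top w_i\,dt-\frac{\theta^2s^2}2\int_0^T|w_i|^2dt
\]
as a function of our pair. Under $\nu$, given the second component, the first integral is centered Gaussian with variance at most $s^2\int_0^T|w_i|^2dt$. Hence $\int e^fd\nu\le1$, and so
\[
\theta\langle G_i,w_i\rangle-\tfrac12\theta^2s^2\|w_i\|^2\le\tfrac12\eta_i^2 .
\]
Optimizing over $\theta$ gives $|\langle G_i,w_i\rangle|\le s\,\eta_i\|w_i\|$.

The terms with $j\in O_i$ in \eqref{resid} have total norm at most $K\hat d^{1/2}/N$, and $r=0$. Summing over $i\in\I_a$ and using \eqref{energy}, we find a constant $K_0=K_0(n,m,\Lambda,T_0)$ such that
\[
|\langle g(\tilde v),w\rangle|\le K_0\frac{(N_a\hat d)^{1/2}}N\|w\|+K_0\Big(\frac{\hat d}N\Big)^{1/2}\|w\|^2 .
\]
If $K_0(\hat d/N)^{1/2}\le\gamma/4$, then \eqref{exp} bounds the gain per member by $K_0^2\hat d/(\gamma N^2)$. Otherwise $1\le16K_0^2\hat d/(\gamma^2N)$. In that case the centralized bound $K/(\gamma N)$, which follows from \eqref{two} and \eqref{pg}, is at most $K\hat d/(\gamma^3N^2)$. Proposition \ref{conv} completes the proof.
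\end{proof}

\begin{thebibliography}{99}

\bibitem{ADFLL} A. Angiuli, N. Detering, J.-P. Fouque, M. Lauri\`ere and J. Lin (2022). Reinforcement learning algorithm for mixed mean field control games. arXiv:2205.02330.

\bibitem{AM16} J. Arabneydi and A. Mahajan (2016). Linear quadratic mean field teams: optimal and approximately optimal decentralized solutions. arXiv:1609.00056.

\bibitem{Co26} A. Cohen (2026). Coalitional robustness in mean-field games. Part II: finite-player games and the mean-field limit. arXiv:2612.48499.

\bibitem{DS63} N. Dunford and J. T. Schwartz (1963). Linear Operators, Part II. Interscience.

\bibitem{DE97} P. Dupuis and R. S. Ellis (1997). A Weak Convergence Approach to the Theory of Large Deviations. Wiley.

\bibitem{Ei82} T. Eisele (1982). Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games. Journal of Optimization Theory and Applications, 37, 443--468.

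\bibitem{En98} J. C. Engwerda (1998). On the open-loop Nash equilibrium in LQ-games. Journal of Economic Dynamics and Control, 22, 729--762.

\bibitem{Fu19} M. Fujii (2019). Probabilistic approach to mean field games and mean field type control problems with multiple populations. arXiv:1911.11501.

\bibitem{HQWW} J. Huang, Z. Qiu, S. Wang and Z. Wu (2022). Linear quadratic mean-field game-team analysis: a mixed coalition approach. arXiv:2212.12155.

\bibitem{HCM07} M. Huang, P. E. Caines and R. P. Malham\'e (2007). Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. IEEE Transactions on Automatic Control, 52, 1560--1571.

\bibitem{HCM12} M. Huang, P. E. Caines and R. P. Malham\'e (2012). Social optima in mean field LQG control: centralized and decentralized strategies. IEEE Transactions on Automatic Control, 57, 1736--1751.

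\bibitem{HY21a} M. Huang and X. Yang (2021). Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168.

\bibitem{HY21b} M. Huang and X. Yang (2021). Linear quadratic mean field social optimization: asymptotic solvability and decentralized control. arXiv:2012.15468.

\bibitem{LL07} J.-M. Lasry and P.-L. Lions (2007). Mean field games. Japanese Journal of Mathematics, 2, 229--260.

\bibitem{Le13} J. Lehec (2013). Representation formula for the entropy and functional inequalities. Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 49, 885--899.

\bibitem{LR71} D. L. Lukes and D. L. Russell (1971). A global theory for linear-quadratic differential games. Journal of Mathematical Analysis and Applications, 33, 96--123.

\bibitem{NT24} E. Neuman and S. Tuschmann (2024). Stochastic graphon games with memory. arXiv:2411.05896.

\bibitem{RZ16} D. Russo and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. Proceedings of AISTATS.

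\bibitem{SSY24} S. Sanjari, N. Saldi and S. Y\"uksel (2024). Nash equilibria for exchangeable team-against-team games, their mean-field limit, and the role of common randomness. SIAM Journal on Control and Optimization, 62.

\bibitem{Si05} B. Simon (2005). Trace Ideals and Their Applications, second edition. American Mathematical Society.

\bibitem{WZFL} B.-C. Wang, H. Zhang, M. Fu and Y. Liang (2022). Decentralized strategies for finite population linear-quadratic-Gaussian games and teams. arXiv:2206.05754.

\bibitem{XGH25} D. Xu, Z. Gou and N. Huang (2025). Linear-quadratic stochastic nonzero-sum differential games between graphon teams. arXiv:2506.11468.

\bibitem{ZKLB} M. A. uz Zaman, A. Koppel, M. Lauri\`ere and T. Ba\c{s}ar (2024). Independent RL for cooperative-competitive agents: a mean-field perspective. arXiv:2403.11345.

\end{thebibliography}
\end{document}
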